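\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELneg}{\ensuremath{\mathcal{EL}^{(\neg)}}}
\newcommand{\SEL}{\ensuremath{\mathcal{SEL}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\PTime}{\textnormal{\textsc{PTime}}}
\newcommand{\NP}{\textnormal{\textsc{NP}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\cond}[2]{(#1\mid #2)}
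\newcommand{\half}{[\tfrac12,\tfrac12]}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\mathfrak{tr}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\Conj}{\mathop{\mbox{\Large$\sqcap$}}}

\title{Statistical \EL{} is \ExpTime-complete already for three conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that consistency in Statistical \EL{} is \ExpTime-complete for ontologies made of three probabilistic conditionals and nothing else, over one role name, one concept name and the single number $\frac12$. Three is optimal: two conditionals with any number of concept inclusions can be handled in polynomial time.
We also classify the problem by the admitted probability intervals, which have rational endpoints and may be open or closed at either end. For every set of intervals the problem is in \PTime, \NP-complete or \ExpTime-complete. For every fixed tuple of intervals (one per conditional, with concept inclusions unrestricted) it is in \PTime{} or \ExpTime-complete.
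In particular, the complexity drops to \NP{} when all lower bounds other than $0$ and $1$ are strict.
\end{abstract}

\section{Introduction}

The description logic \EL{} owes its popularity to polynomial-time reasoning~\cite{BBL05}. To express knowledge about proportions in a finite population, Pe\~naloza and Potyka~\cite{PP17} added probabilistic conditionals to it. They showed that consistency in the resulting logic, Statistical \EL, is \NP-hard. Bednarczyk~\cite{Bed21} proved \ExpTime-hardness, matching the upper bounds of~\cite{BE17,LS10}; see also the informal argument in~\cite[Section~3.1]{Fin19}. His reduction spends three conditionals on each simulated negation. It also uses unboundedly many concept inclusions, an unbounded signature, and the numbers $0$, $\frac12$ and $1$.

This note determines how much of that is needed. We show that \emph{three conditionals in total} give \ExpTime-hardness, with no concept inclusions, two symbols and one number. Two conditionals are tractable, even next to an arbitrary \EL{} ontology. We then classify all restrictions on the admitted intervals. For example, if every conditional carries the same interval, then consistency is \ExpTime-complete for $[0.01,0.99]$, \NP-complete for $(0.01,0.99]$, and in \PTime{} for $[0,0.99]$.

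The closest classification we know concerns Prob-\EL, a different logic based on subjective probabilities, where every value other than $0$ and $1$ makes reasoning with general TBoxes intractable~\cite{GJLS11}. Several of our tools are borrowed. Complementation by two disjoint halves comes from~\cite{PP17,Bed21}, and deriving hardness from an entailed disjunction follows~\cite{BBL05}. Our main reduction adapts a folklore way of turning a union of conjunctive queries into one query, by matching all disjuncts but one in a dummy structure. Coding symbols by paths is in the spirit of~\cite{Hal95}, and small certificates from Carath\'eodory's theorem are standard in probabilistic satisfiability~\cite{GKP88}.

\section{Preliminaries}

\emph{Concepts} of \EL{} are generated by $C,D::=\top\mid A\mid C\sqcap D\mid\exists r.C$, where $A$ is a concept name and $r$ a role name. We write $\exists r^j.C$ for $j$ nested restrictions. An \emph{interpretation} $\I$ has a \emph{finite} non-empty domain $\Delta^\I$, a set $A^\I\subseteq\Delta^\I$ for each $A$ and a binary relation $r^\I$ for each $r$. We put $\top^\I=\Delta^\I$ and $(C\sqcap D)^\I=C^\I\cap D^\I$, and $(\exists r.C)^\I$ is the set of elements with an $r$-successor in $C^\I$. A \emph{general concept inclusion} (GCI) $C\sqsubseteq D$ holds in $\I$ if $C^\I\subseteq D^\I$. A \emph{Horn TBox} is a finite set of GCIs and of axioms $C\sqsubseteq\bot$, the latter meaning $C^\I=\emptyset$.

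We use three standard operations, all of which preserve models of Horn TBoxes. In a \emph{disjoint union} each element satisfies the same concepts as before. In the \emph{product} $\I\times\J$ we have $C^{\I\times\J}=C^\I\times C^\J$ for every concept $C$. A \emph{copy} of an element $d$ is a new element with the concept names and successors of $d$ and with no predecessors. It satisfies the same concepts as $d$, and the old elements are unaffected. We also use the one-element interpretation $\Uni$ in which all concept and role names are non-empty. Its element satisfies every concept.

\begin{fact}\label{f:horn}
Given a Horn TBox $\TB$ and concepts $K,K_1,\dots,K_t$, one can decide in polynomial time whether some model of $\TB$ has an element that satisfies $K$ and none of the $K_j$.
\end{fact}
\begin{proof}
By taking a product of countermodels, such an element exists iff $\TB$ entails neither $K\sqsubseteq\bot$ nor any $K\sqsubseteq K_j$. These entailments are decidable in polynomial time~\cite{BBL05}. Restricting to finite models does not change them, by the finite model property of \ALC~\cite[Corollary~3.17]{BHLS17}.
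\end{proof}

\subsection{\texorpdfstring{\EL}{EL} with atomic negation}

The logic \ELneg{} also admits concepts $\bar A$, interpreted as $\Delta^\I\setminus A^\I$. Its ontologies are finite sets of GCIs, and an ontology is \emph{consistent} if it has a model. As in~\cite{Bed21}, we start from the following consequence of~\cite[Theorem~6]{BBL05} and the finite model property.

\begin{proposition}\label{p:hard}
Consistency of \ELneg{} ontologies is \ExpTime-hard.
\end{proposition}

\subsection{Statistical \texorpdfstring{\EL}{EL}}

An \emph{interval} is a non-empty subinterval of $[0,1]$ with rational endpoints, written in binary. Either end may be open or closed; the logic of~\cite{PP17,Bed21} is the case of closed intervals. A \emph{conditional} $\cond CD\alpha$ consists of \EL{} concepts $C,D$ and an interval $\alpha$. It holds in $\I$ if $D^\I=\emptyset$ or if its \emph{ratio} $|(C\sqcap D)^\I|/|D^\I|$ lies in $\alpha$. An \emph{\SEL{} ontology} is a finite set of conditionals. We identify the GCI $D\sqsubseteq C$ with $\cond CD[1,1]$. An interval $\alpha$ is
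\begin{itemize}
\item \emph{negative} if $1\notin\alpha$, in which case $\cond\top K\alpha$ says exactly that $K$ is empty;
\item \emph{fractional} if $0<\inf\alpha<1$;
\item \emph{sharp} if it is fractional and contains its infimum.
\end{itemize}

For closed intervals the next bound is known from~\cite{BE17,LS10}. We recall the type elimination argument to confirm that open ends do no harm.

\begin{proposition}\label{p:upper}
Consistency of \SEL{} ontologies is in \ExpTime.
\end{proposition}
\begin{proof}
Try every guess as to which conditionals $\cond CD\alpha$ have an empty $D$. A \emph{type} is a set of subconcepts of the ontology that contains $\top$, contains a conjunction iff it contains both conjuncts, and contains no $D$ guessed empty. Write $t\to_r t'$ if $t$ contains every subconcept $\exists r.K$ with $K\in t'$. Let $x_t\ge0$ stand for the number of elements of type $t$. Each remaining conditional, together with the non-emptiness of its $D$, becomes three homogeneous linear inequalities, some of them strict.

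Repeatedly delete a type $t$ if no rational solution supported on the surviving types has $x_t>0$, or if some $\exists r.K\in t$ has no surviving $t'\ni K$ with $t\to_r t'$. By linear programming this takes exponential time. The types of a model that agrees with the guess are never deleted. Conversely, if some types survive, then adding and scaling solutions gives an integer solution that is positive exactly on the survivors. Take $x_t$ elements for each $t$, label them with the concept names in $t$, and interpret $r$ by $\to_r$. By induction on concepts every element has its intended type, so this is a model.
\end{proof}

Fix conditionals $\cond{C_i}{D_i}\alpha_i$ for $1\le i\le k$. The \emph{profile} of an element is the vector $\pi\in\{0,1,2\}^k$ in which $\pi_i=0$ if the element is outside $D_i$, $\pi_i=1$ if it is in $D_i$ but not in $C_i$, and $\pi_i=2$ if it is in both. Profiles are ordered coordinatewise, with greatest element $\two=(2,\dots,2)$. In a product, the profile of a pair is the minimum of the two profiles. Let $K_\pi$ be the conjunction of all $D_i$ with $\pi_i\ge1$ and all $C_i$ with $\pi_i=2$. It holds exactly at the elements of profile at least $\pi$. By Fact~\ref{f:horn} we can test in polynomial time whether a given profile is realised in some model of a Horn TBox.

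For weights $x_\pi$ on profiles, put $d_i=\sum_{\pi_i\ge1}x_\pi$ and $c_i=\sum_{\pi_i=2}x_\pi$. A non-empty set of profiles is \emph{feasible} if it carries positive rational weights such that, for every $i$, either $d_i=0$ or $c_i/d_i\in\alpha_i$. Feasibility does not depend on the concepts $C_i,D_i$ and can be tested by linear programming. Scaling the weights to large integers and copying elements gives the following.

\begin{fact}\label{f:weights}
A Horn TBox $\TB$ and the conditionals above have a common model iff the set of profiles realised in some model of $\TB$ is feasible.
\end{fact}

Let $\cl(\Pi)$ be the closure of a set $\Pi$ of profiles under binary minimum. We call $(\alpha_1,\dots,\alpha_k)$ \emph{tame} if, for every feasible $\Pi$, at least one of $\cl(\Pi)$ and $\cl(\Pi)\cup\{\two\}$ is feasible. Finitely many linear programs decide tameness.

\section{Main results}

\begin{thm}\label{t:three}
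Consistency is \ExpTime-complete for \SEL{} ontologies of the form
\begin{equation}\label{e:three}
\bigl\{\ \cond C\top\half,\quad \cond D\top\half,\quad \cond\top{C\sqcap D}\half\ \bigr\},
\end{equation}
even if $C$ and $D$ are built from one role name and one concept name. It is in \PTime{} for ontologies that consist of any number of GCIs and at most two other conditionals.
\end{thm}

\begin{thm}\label{t:tuples}
Fix intervals $\alpha_1,\dots,\alpha_k$ and consider ontologies that consist of conditionals $\cond{C_i}{D_i}\alpha_i$, one for each $i$, and any number of GCIs. Their consistency is in \PTime{} if $(\alpha_1,\dots,\alpha_k)$ is tame, and \ExpTime-complete otherwise.
\end{thm}

\begin{thm}\label{t:sets}
Let $S$ be a set of intervals. On ontologies all of whose intervals belong to $S$, consistency is
\begin{enumerate}
\item in \PTime{} if $S$ contains no negative interval or no fractional interval;
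\item \NP-complete if $S$ contains a negative interval and a fractional interval, but no sharp one;
\item \ExpTime-complete if $S$ contains a negative interval and a sharp interval, even when the number of conditionals is bounded by a constant depending only on $S$.
\end{enumerate}
\end{thm}

In Theorem~\ref{t:sets} one interval may play both roles, and membership in $S$ is a promise about the input. GCIs are available only if $[1,1]\in S$, which has no influence on the outcome.

All \ExpTime{} upper bounds come from Proposition~\ref{p:upper}, and all \ExpTime{} lower bounds rest on one construction. Fix an \ELneg{} ontology $\Ont$. Let $\Sub$ consist of $\top$ and the subconcepts of $\Ont$, including $A$ whenever $\bar A$ occurs. Let $\Ex$ be the set of existential restrictions in $\Sub$. After adding $\exists r.\top\sqsubseteq\top$ to $\Ont$, we may assume $\Ex\ne\emptyset$.

The idea is to store the truth value of each subconcept in a successor labelled $T$ or $F$. The stored values describe a model of $\Ont$ unless one of polynomially many \emph{defects} $P_1,\dots,P_m$ occurs. The difficulty is that we can forbid only one concept, and \EL{} cannot form the disjunction of the defects. We therefore place each relevant element at the foot of a \emph{ladder} with $m$ rungs. The forbidden concept asks, for every $i$, for the defect $P_i$ at distance $i$. The $j$-th rung is given dummy witnesses for all $i\ne j$, so it avoids the forbidden concept only if the foot avoids $P_j$.

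Take fresh concept names $T,F,R$ and fresh role names $z$, $v_C$ for $C\in\Sub$, and $s_\eta$ for $\eta\in\Ex$. Abbreviate
\[
C^+:=\exists v_C.T,\qquad C^-:=\exists v_C.F,\qquad \langle\eta\rangle K:=\exists s_\eta.\exists z^m.(R\sqcap K).
\]
Here $m$ is the length of the following list $P_1,\dots,P_m$ of defects; this length depends on $\Ont$ alone.
\begin{itemize}
\item[(D1)] $\top^-$, and for each $\bar A\in\Sub$ the concepts $A^+\sqcap\bar A^+$ and $A^-\sqcap\bar A^-$.
\item[(D2)] For each $C\sqcap D\in\Sub$: $(C\sqcap D)^+\sqcap C^-$, $\ (C\sqcap D)^+\sqcap D^-$ and $(C\sqcap D)^-\sqcap C^+\sqcap D^+$.
\item[(D3)] For each $\eta=\exists r.C$ in $\Ex$: $\eta^+\sqcap\langle\eta\rangle C^-$.
\item[(D4)] For all $\eta=\exists r.C$ and $\theta=\exists r.D$ in $\Ex$ with the same role: $\eta^+\sqcap\theta^-\sqcap\langle\eta\rangle D^+$.
\item[(D5)] For each GCI $C\sqsubseteq D$ of $\Ont$: $C^+\sqcap D^-$.
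\end{itemize}
With $i,j$ ranging over $1,\dots,m$, put $L_0:=R$ and
\begin{align*}
E_j&:=\exists z^j.(R\sqcap P_j), & L_j&:=T\sqcap F\sqcap\exists z.L_{j-1}\sqcap\Conj_{i\ne j}E_i,\\
E&:=\Conj_{j}E_j, & G&:=\Conj_{C\in\Sub}\exists v_C.\top\ \sqcap\ \Conj_{\eta\in\Ex}\exists s_\eta.L_m.
\end{align*}
Since $L_j$ contains $L_{j-1}$ only once, these concepts can be written out in polynomial time.

\subsection{Correctness of the reduction}

Call an interpretation $\I$ \emph{admissible} if $G^\I=T^\I\cup F^\I=\Delta^\I$ and $(T\sqcap F\sqcap E)^\I=\emptyset$.

\begin{lemma}\label{l:sound}
If an admissible interpretation exists, then $\Ont$ is consistent.
\end{lemma}
\begin{proof}
Let $\I$ be admissible and let $W$ be the set of its elements that satisfy no defect. Take any $x\in\Delta^\I$ and $\eta\in\Ex$. As $x\in G^\I$, there is a $z$-path $x_m,\dots,x_0$ with $x_j\in L_j^\I$ that starts at an $s_\eta$-successor of $x$. If $x_0$ satisfied $P_j$, then $x_j$ would satisfy $E_j$ as well as $L_j$, hence $T\sqcap F\sqcap E$. So $g_\eta(x):=x_0$ lies in $W$, and in particular $W\neq\emptyset$. Note that $g_\eta(x)\in K^\I$ implies $x\in(\langle\eta\rangle K)^\I$.

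For $w\in W$ let $\mathrm{tp}(w)$ be the set of those $C\in\Sub$ for which $w$ satisfies $C^+$. If $C\in\Sub\setminus\mathrm{tp}(w)$, then $w$ satisfies $C^-$, because it has a $v_C$-successor and $T,F$ cover the domain. Define $\M$ on $W$ by
\[
A^\M=\{w\mid A\in\mathrm{tp}(w)\},\qquad r^\M=\{(w,g_\eta(w))\mid \eta\in\mathrm{tp}(w)\text{ has the form }\exists r.C\}.
\]
We show by induction on $C\in\Sub$ that $w\in C^\M$ iff $C\in\mathrm{tp}(w)$. Concept names are immediate, and (D1) and (D2) settle $\top$, negated names and conjunctions. Let $\theta=\exists r.D$. If $\theta\in\mathrm{tp}(w)$, then $D\in\mathrm{tp}(g_\theta(w))$ by (D3), so $w\in\theta^\M$. If $w\in\theta^\M$, then $D\in\mathrm{tp}(g_\eta(w))$ for some $\eta\in\mathrm{tp}(w)$ with role $r$, so $\theta\in\mathrm{tp}(w)$ by (D4). Now (D5) gives $\M\models\Ont$.
\end{proof}

\begin{lemma}\label{l:complete}
If $\Ont$ is consistent, then there is an admissible interpretation in which $F\sqcap E$ is the complement of $T$, and both $F\sqcap E$ and $T\sqcap F$ are non-empty.
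\end{lemma}
\begin{proof}
Let $\M\models\Ont$ and fix $w_0\in\Delta^\M$. For $\eta=\exists r.C$ in $\Ex$ and $w\in\eta^\M$, let $g_\eta(w)$ be an $r$-successor of $w$ in $C^\M$. For $w\notin\eta^\M$ let $g_\eta(w)=w$. We define $\I$ as follows.
\begin{enumerate}
\item The elements are $t$, $f$, $u_0,\dots,u_m$, and the pairs $(w,j)$ with $w\in\Delta^\M$ and $0\le j\le m$.
\item $T$ holds everywhere except at $f$. $F$ holds at $f$ and at the pairs $(w,j)$ with $j\ge1$. $R$ holds at $u_0$ and at the pairs $(w,0)$.
\item For $1\le i,j\le m$ there are $z$-edges $(w,j)\to(w,j-1)$, $u_j\to u_{j-1}$, $f\to u_{i-1}$ and, if $i\ne j$, $(w,j)\to u_{i-1}$.
\item The only $v_C$-successor of $(w,0)$ is $t$ if $w\in C^\M$, and $f$ otherwise. Its only $s_\eta$-successor is $(g_\eta(w),m)$.
\item Every other element has the $v_C$-successors $t,f$ and the $s_\eta$-successors $u_m,(w_0,m)$.
\end{enumerate}
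The picture shows one ladder and the dummy path, with their $z$-edges, as they would look for $m=3$.
\begin{center}
\begin{tikzpicture}[>=stealth,x=2.3cm,y=1.4cm]
\foreach \j in {0,1,2,3}{\node (w\j) at (-\j,1) {$(w,\j)$}; \node (u\j) at (-\j,0) {$u_{\j}$};}
\foreach \a/\b in {3/2,2/1,1/0}{\draw[->,thick] (w\a)--(w\b); \draw[->,thick] (u\a)--(u\b);}
\foreach \a/\b in {3/0,3/1,2/0,2/2,1/1,1/2}{\draw[->,gray] (w\a)--(u\b);}
\end{tikzpicture}
\end{center}
The element $u_0$ satisfies all $C^+$ and $C^-$ and, through $u_m$, all $\langle\eta\rangle C^+$ and $\langle\eta\rangle C^-$. So it satisfies every defect. Hence $f\in E^\I$, and $(w,j)\in E_i^\I$ whenever $j\ge1$ and $i\ne j$. By induction on $j$ we get $(w,j)\in L_j^\I$, so $G$ holds everywhere.

We claim that $(w,0)$ is the only element of $R^\I$ reachable from $(w,j)$ by a $z$-path of length exactly $j$. Indeed, a path that leaves the ladder does so by an edge $(w,l)\to u_{i-1}$ with $i\ne l$. It then reaches $R^\I$ only at $u_0$, after $(j-l)+i\ne j$ steps in total.

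By the claim, $(w,0)$ satisfies $\langle\eta\rangle K$ iff $(g_\eta(w),0)$ satisfies $K$. Also, $(w,0)$ satisfies $C^+$ iff $w\in C^\M$, and $C^-$ iff $w\notin C^\M$. As $\M\models\Ont$, inspection of (D1)--(D5) shows that $(w,0)$ satisfies no defect. By the claim again, $(w,j)\notin E_j^\I$ for $j\ge1$. Thus $(F\sqcap E)^\I=\{f\}=\Delta^\I\setminus T^\I$, and $\I$ is admissible. Finally, $(w_0,1)$ satisfies $T\sqcap F$.
\end{proof}

\begin{lemma}\label{l:three}
For $C=G\sqcap T$ and $D=G\sqcap F\sqcap E$, the ontology~\eqref{e:three} is consistent iff $\Ont$ is.
\end{lemma}
\begin{proof}
In a model of~\eqref{e:three}, the concepts $C$ and $D$ are disjoint halves of the domain, so they cover it. Such a model is admissible, and Lemma~\ref{l:sound} applies. Conversely, in the interpretation from Lemma~\ref{l:complete}, $C$ and $D$ split the domain into two non-empty parts. Copy elements until the parts have equal size.
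\end{proof}

\subsection{One role name and one concept name}

The next lemma shows that all lower bounds in Theorems~\ref{t:three}--\ref{t:sets} hold over two symbols.

\begin{lemma}\label{l:signature}
In polynomial time one can rewrite the concepts of an \SEL{} ontology over one role name $r$ and one concept name $X$, without affecting consistency. The rewriting $\tr$ satisfies $\tr(\top)=\top$ and $\tr(C\sqcap D)=\tr(C)\sqcap\tr(D)$, and it leaves the intervals unchanged.
\end{lemma}
\begin{proof}
First replace each concept name $A$ by $\exists r_A.\top$ with $r_A$ fresh. This is harmless, since $\exists r_A.\top$ can denote any set. Now only role names $r_1,\dots,r_n$ occur, and we may assume $n\ge1$. Put
\[
M_i:=X\sqcap\exists r^i.X,\qquad \tr(\exists r_i.C):=\exists r^{n+1}.(M_i\sqcap\tr(C)).
\]
Given a model $\J$ of the rewritten ontology, let $r_i^\I$ contain $(x,y)$ if $y\in M_i^\J$ and an $r$-path of length $n+1$ leads from $x$ to $y$. Then $C^\I=\tr(C)^\J$ for all $C$, so $\I$ is a model of the original ontology.

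Conversely, let $\I$ be a model of the original ontology. The domain of $\J$ consists of $y_1,\dots,y_n$ and the triples $(d,i,l)$ with $d\in\Delta^\I$, $1\le i\le n$ and $0\le l\le n$. Let $h$ map $(d,i,l)$ to $d$, and map all $y_i$ to some fixed element of $\Delta^\I$. The name $X$ holds at $y_1$ and at the triples $(d,i,0)$. The $r$-edges are
\[
(d,i,l+1)\to(d,i,l),\qquad y_{i+1}\to y_i,\qquad (d,i,0)\to y_i,\qquad x\to(d,i,n)\ \text{ whenever }(h(x),d)\in r_i^\I .
\]
For $l<n$ the only predecessor of $(d,i,l)$ is $(d,i,l+1)$. This has two consequences. First, a path of length $n+1$ leads from $x$ to $(d,i,0)$ iff $(h(x),d)\in r_i^\I$. Second, a path of length $i\in\{1,\dots,n\}$ that starts in $X^\J$ meets no triple $(d,j,0)$ after its first element. If it also ends in $X^\J$, then it ends in $y_1$, and tracing it backwards shows that it has the form $(d,i,0),y_i,\dots,y_1$. So $M_i^\J=\{(d,i,0)\mid d\in\Delta^\I\}$.

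Induction now gives $\tr(C)^\J=h^{-1}(C^\I)$ for all $C$. Copy elements until all fibres of the surjection $h$ have the same size. Every rewritten conditional then has the same ratio as its original has in $\I$, or both ratios are undefined.
\end{proof}

Proposition~\ref{p:hard} and Lemmas~\ref{l:three} and~\ref{l:signature} prove the lower bound of Theorem~\ref{t:three}.

Dropping either symbol makes consistency polynomial, for any number of conditionals. Over $X$ alone there are only two kinds of elements, so three feasibility tests suffice. Over $r$ alone, every concept of the input is equivalent to some $\exists r^j.\top$ with $j$ at most the input size $n$. The profile of an element is then determined by the length of its longest outgoing path, capped at $n$. The realisable sets of such lengths are $\{0,\dots,j\}$, $\{n\}$ and $\{0,\dots,j\}\cup\{n\}$ for $j<n$, so $O(n)$ tests suffice.

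\subsection{A fixed number of conditionals}

For a non-empty set $\Pi$ of profiles with $\Pi=\cl(\Pi)$, define a Horn TBox $\TB_\Pi$ with one axiom for each $\pi\in\{0,1,2\}^k$. If $\Pi$ has a member $\ge\pi$, then it has a least such member $\pi'$, and the axiom is $K_\pi\sqsubseteq K_{\pi'}$. Otherwise it is $K_\pi\sqsubseteq\bot$. An interpretation satisfies $\TB_\Pi$ iff all its profiles lie in $\Pi$.

\begin{lemma}\label{l:tame}
Fix $k$. Consistency of a set $\TB$ of GCIs together with $k$ conditionals whose intervals form a tame tuple is in \PTime, even if the intervals are part of the input.
\end{lemma}
\begin{proof}
Accept iff there is a feasible $\Pi=\cl(\Pi)$ each member of which is realised in some model of $\TB\cup\TB_\Pi$. There are constantly many candidates, and each is checked in polynomial time. If we accept, the disjoint union of the witnessing models realises exactly $\Pi$, and Fact~\ref{f:weights} gives consistency.

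Conversely, let $\I$ be a model of the input and let $\Pi$ be its set of profiles, which is feasible. The product of $|\Pi|$ factors $\I$ realises exactly $\cl(\Pi)$. Its disjoint union with $\Uni$ realises exactly $\cl(\Pi)\cup\{\two\}$. Both interpretations satisfy $\TB$, both sets are closed under minimum, and by tameness one of them is feasible. So we accept.
\end{proof}

\begin{lemma}\label{l:pairs}
Every pair of intervals is tame.
\end{lemma}
\begin{proof}
Let $\Pi\subseteq\{0,1,2\}^2$ be feasible with weights $x_\pi$. Call a coordinate \emph{mixed} if it takes both values $1$ and $2$ on $\Pi$. Each coordinate takes the same values on $\cl(\Pi)$ as on $\Pi$. Hence the condition for a coordinate that is not mixed holds under all positive weights on $\cl(\Pi)$. If at most one coordinate $i$ is mixed, we can choose positive weights on $\cl(\Pi)$ that preserve $c_i$ and $d_i$, and we are done.

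Suppose both coordinates are mixed, with ratios $\rho_i=c_i/d_i\in(0,1)$. Let $\psi(\pi)\in\mathbb Q^2$ have $i$-th entry $0$, $-\rho_i$ or $1-\rho_i$, according as $\pi_i$ is $0$, $1$ or $2$. Positive weights on a superset of $\Pi$ give the ratios $\rho_1,\rho_2$ iff the weighted sum of the vectors $\psi(\pi)$ is zero. Let $V$ be the rational span of $\psi(\Pi)$. By adding a large multiple of $\sum_{\pi\in\Pi}x_\pi\psi(\pi)=0$, we can write any vector of $V$ as a combination of the $\psi(\pi)$, $\pi\in\Pi$, with all coefficients positive. So a set $\Pi'\supseteq\Pi$ is feasible whenever $\sum_{\pi\in\Pi'\setminus\Pi}\psi(\pi)\in V$.

If $V=\mathbb Q^2$, this makes $\cl(\Pi)$ feasible. Otherwise $V$ is a line, and it is not an axis because both coordinates are mixed. If its slope is positive, then $\Pi\subseteq\{(0,0),(1,1),(2,2)\}$, so $\cl(\Pi)=\Pi$. If its slope is negative, then $\Pi$ consists of $(1,2)$, $(2,1)$ and possibly $(0,0)$. In that case $\cl(\Pi)\cup\{\two\}$ adds just $(1,1)$ and $(2,2)$. It is feasible because $\psi(1,1)+\psi(2,2)=\psi(1,2)+\psi(2,1)\in V$.
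\end{proof}

Lemmas~\ref{l:tame} and~\ref{l:pairs} finish the proof of Theorem~\ref{t:three}, since missing conditionals can be filled in with $\cond\top\top[0,1]$. The next lemma finishes the proof of Theorem~\ref{t:tuples}.

\begin{lemma}
If $(\alpha_1,\dots,\alpha_k)$ is not tame, then the problem in Theorem~\ref{t:tuples} is \ExpTime-hard.
\end{lemma}
\begin{proof}
Let $\Pi$ be feasible while $\cl(\Pi)$ and $\Lambda:=\cl(\Pi)\cup\{\two\}$ are not. Some $\alpha_i$ is negative, since otherwise a large weight on $\two$ would make $\Lambda$ feasible. Indeed, if $\alpha_i=[1,1]$, then coordinate $i$ never takes the value $1$ on $\Lambda$, and any other interval containing $1$ contains all ratios close to $1$.

Feasible sets are closed under union, as one sees by adding weights. So $\Lambda$ has a largest feasible subset $\Pi^*$, and $\Pi\subseteq\Pi^*$. It is not closed under minimum, for then it would equal $\cl(\Pi)$ or $\Lambda$. Choose $\sigma,\tau\in\Pi^*$ with $\mu:=\min(\sigma,\tau)\notin\Pi^*$.

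We reduce from the consistency of $\Ont$. Take fresh concept names $C_i$, $D_i$ and $\Err$. Obtain $G'$ from $G$ by adding the conjunct $K_\mu$ directly under every existential restriction. The new ontology consists of the conditionals $\cond{C_i}{D_i}\alpha_i$ and the following GCIs:
\begin{enumerate}
\item those of $\TB_\Lambda$, in which $\bot$ does not occur because $\two\in\Lambda$;
\item for each profile $\pi>\mu$, the GCI $K_\pi\sqsubseteq T$ if $\pi\le\sigma$, and $K_\pi\sqsubseteq F$ otherwise;
\item $\top\sqsubseteq G'$, $\ T\sqcap F\sqcap E\sqsubseteq\Err$, $\ \Err\sqsubseteq K_{\two}$, and $\exists r.\Err\sqsubseteq\Err$ for each role $r$ of $G$.
\end{enumerate}

Let $\I$ be a model. Its profiles form a feasible subset of $\Lambda$, so $\mu$ is not among them. By item~2, $K_\mu^\I\subseteq T^\I\cup F^\I$. As some $\alpha_i$ is negative, some element has a profile other than $\two$ and so lies outside $\Err^\I$. The complement of $\Err^\I$ is closed under successors along the roles of $G$, and $G'$ holds everywhere. Hence $W:=K_\mu^\I\setminus\Err^\I$ is non-empty, and $G$ holds everywhere in the subinterpretation induced by $W$. An element satisfying $T\sqcap F\sqcap E$ there would do so in $\I$, and would thus lie in $\Err^\I$. So this subinterpretation is admissible, and $\Ont$ is consistent by Lemma~\ref{l:sound}.

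Conversely, take the interpretation from Lemma~\ref{l:complete} and an element $d$ satisfying $T\sqcap F$. Interpret the $C_i$ and $D_i$ so that the elements of $T$ have profile $\sigma$, and the others, which lie in $F$, have profile $\tau$. For each $\pi\in\Pi^*$ add a copy of $d$ and give it profile $\pi$. Leave $\Err$ empty. Item~1 holds as $\Pi^*\subseteq\Lambda$. Item~2 holds because the copies satisfy $T\sqcap F$ and no $\pi>\mu$ lies below both $\sigma$ and $\tau$. Item~3 holds by admissibility and because every edge ends in an element of $K_\mu$. The set of realised profiles is $\Pi^*$, so Fact~\ref{f:weights} yields a model.
\end{proof}

\subsection{A fixed set of intervals}

The four lemmas below prove Theorem~\ref{t:sets}. We begin with the lower bounds.

\begin{lemma}
Let $\alpha$ be sharp and $\beta$ negative. Consistency is \ExpTime-hard for ontologies over $\{\alpha,\beta\}$ with a number of conditionals that depends only on $\alpha$.
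\end{lemma}
\begin{proof}
Write $\min\alpha=a/b$ with integers $0<a<b$, and take fresh concept names $B_1,\dots,B_b$. Put $A_1:=G\sqcap T\sqcap B_1$, $\ A_i:=G\sqcap F\sqcap B_i$ for $2\le i\le b-a+1$, and $A_i:=B_i$ for the remaining $a-1$ indices. The conditionals are
\[
\cond{A_i}\top\alpha\ \ (1\le i\le b),\qquad \Bigl(\top\Bigm|\Conj_{i\in Z}B_i\Bigr)\beta\ \ (Z\subseteq\{1,\dots,b\},\ |Z|=a+1),\qquad \cond\top{T\sqcap F\sqcap E}\beta.
\]
In a model, each element satisfies at most $a$ of the $A_i$, while the average is at least $a$. So each element satisfies exactly $a$ of them, including one with $i\le b-a+1$. The model is therefore admissible, and $\Ont$ is consistent.

Conversely, take the interpretation from Lemma~\ref{l:complete} and an element $d$ satisfying $T\sqcap F$. Label each element $x$ with the $B_i$ for $i\in Z_x$, where $Z_x$ consists of the last $a-1$ indices together with $1$ if $x$ is in $T$, and with $2$ otherwise. For each $x$ add $b-1$ copies of $d$, labelled according to the cyclic shifts of $Z_x$ by $1,\dots,b-1$. Now $A_i$ and $B_i$ have the same extension, of proportion exactly $a/b$. Every element has exactly $a$ labels $B_i$, and $T\sqcap F\sqcap E$ is still empty.
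\end{proof}

\begin{lemma}
If $\alpha$ is fractional but not sharp and $\beta$ is negative, then consistency over $\{\alpha,\beta\}$ is \NP-hard.
\end{lemma}
\begin{proof}
Write $\inf\alpha=a/b$ with integers $0<a<b$. Let $\varphi$ be a 3-CNF formula with $n$ variables and three distinct variables in each clause. For each variable take a \emph{left} and a \emph{right block}, each made of $b$ concept names numbered $0,\dots,b-1$. An $a$-element subset of a block encodes \emph{true} if it contains name number $0$, and \emph{false} otherwise. Both values can be encoded.

The ontology contains $\cond X\top\alpha$ for each of the $2nb$ names $X$. Using $\beta$, it also declares empty every conjunction of
\begin{itemize}
\item[(i)] $a+2$ names from one block, or $a+1$ names from each of two different blocks;
\item[(ii)] $a+1$ names from one block and $a$ names from each of three blocks on the opposite side, provided that these three sets encode values that falsify a clause.
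\end{itemize}
As $b$ is fixed, the ontology has polynomial size.

In a model the average number of names per element exceeds $2na$, so some element has more than $2na$ names. By (i), it has exactly $a+1$ names in one block and exactly $a$ in every other. By (ii), its names on the opposite side encode a satisfying assignment.

Conversely, let $\varphi$ be satisfiable. For each name $X$ choose a set $Z_X\not\ni X$ that has $a$ names in every block and encodes a satisfying assignment on the side opposite to $X$. A \emph{wheel} for $X$ consists of $b$ elements, labelled with the $b$ simultaneous cyclic shifts of $Z_X$ within the blocks. Each name labels exactly $a$ elements of a wheel. For every $X$ take $N$ wheels, and add $X$ to a single element labelled $Z_X$ in one of them. No conjunction from (i) or (ii) is satisfied. Every name has proportion $a/b+1/(2nb^2N)$, which lies in $\alpha$ for large $N$.
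\end{proof}

The next upper bound rests on an asymmetry between the two ends of an interval. Products decrease ratios, so they allow us to move away from a closed upper end.

\begin{lemma}\label{l:np}
Consistency of ontologies without sharp intervals is in \NP.
\end{lemma}
\begin{proof}
For each conditional $\cond CD\alpha$, guess whether to keep it or to replace it by an axiom that implies it. The available axioms are $D\sqsubseteq\bot$, also $C\sqcap D\sqsubseteq\bot$ if $0\in\alpha$, and $D\sqsubseteq C$ if $1\in\alpha$. Let $\TB$ be the resulting Horn TBox. Say that $k$ conditionals are kept, the $i$-th with endpoints $p_i\le q_i$. Guess at most $2k$ profiles for them. Check that $\TB$ has a model, that each guessed profile is realised in some model of $\TB$, and that some non-negative rational weights $x_\pi$ on the guessed profiles satisfy
\begin{equation}\label{e:strict}
p_i\,d_i<c_i<q_i\,d_i\qquad(1\le i\le k).
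\end{equation}
By Fact~\ref{f:horn} and linear programming, these checks take polynomial time.

Suppose they succeed, and scale the weights to integers. By disjoint union, some model of $\TB$ realises all guessed profiles. For each guessed $\pi$, add to it $Nx_\pi$ copies of an element of profile $\pi$. As $N$ grows, the $i$-th ratio tends to $c_i/d_i\in(p_i,q_i)$. So for large $N$ we obtain a model of the input.

Conversely, let $\I$ be a model of the input. Replace the conditionals whose ratio in $\I$ is undefined, $0$ or $1$ by the corresponding axioms, so that $\I\models\TB$. Each kept conditional has a ratio $\rho_i\in(0,1)$. Its interval is not sharp, so $p_i<\rho_i\le q_i$. Let $\J$ be the disjoint union of $\I\times\I$ and $N$ interpretations isomorphic to $\I$. Then $\J\models\TB$. The $i$-th ratio in $\J$ lies strictly between $\rho_i^2$ and $\rho_i$, and it tends to $\rho_i$ as $N$ grows. Hence, for large $N$, the numbers of elements of each profile in $\J$ satisfy~\eqref{e:strict}. By Carath\'eodory's theorem for cones, the same vector $(c_1,d_1,\dots,c_k,d_k)$ arises from non-negative rational weights on at most $2k$ of the profiles of $\J$. These profiles pass the checks.
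\end{proof}

\begin{lemma}
Ontologies without negative intervals are always consistent. Consistency of ontologies without fractional intervals is in \PTime.
\end{lemma}
\begin{proof}
In the first case $\Uni$ is a model. In the second case each interval equals $[1,1]$ or $[0,0]$, or contains all sufficiently small positive numbers. Take a fresh role $s$ and build a Horn TBox $\TB$. For each conditional $\cond CD\alpha$, include $D\sqsubseteq C$ if $\alpha=[1,1]$, include $C\sqcap D\sqsubseteq\bot$ if $\alpha=[0,0]$, and include $D\sqsubseteq\exists s.(C\sqcap D)$ if $0\notin\alpha$. Then exhaustively apply the following rule: if a conditional $\cond CD\alpha$ has a negative interval and $\TB$ entails $D\sqsubseteq C$, add $D\sqsubseteq\bot$. Accept iff the final $\TB$ has a model. By Fact~\ref{f:horn} this takes polynomial time.

Every model of the input, with $s$ interpreted as the full relation, satisfies $\TB$ at every stage. Conversely, suppose that the final $\TB$ has a model. By disjoint union it has a model $\I$ in which every conditional with a negative interval has $D^\I=\emptyset$ or $D^\I\not\subseteq C^\I$. Consider any conditional $\cond CD\alpha$ with a defined ratio $\rho$ in $\I$. If $\rho\in\{0,1\}$, then $\rho\in\alpha$ by construction. If $0<\rho<1$, then $\alpha$ is neither $[0,0]$ nor $[1,1]$, so $\rho^N\in\alpha$ for all large $N$. The product of $N$ factors $\I$ has the ratios $\rho^N$, so for large $N$ it is a model of the input.
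\end{proof}

Lemma~\ref{l:np} also shows that the \ExpTime{} lower bound does not survive any tolerance in the probabilities, unless $\NP=\ExpTime$.

\begin{corollary}
For an \SEL{} ontology $\mathcal K$ and a rational $\varepsilon>0$, obtain $\mathcal K^\varepsilon$ by weakening each bound ``at least $p$'' with $0<p<1$ to ``more than $p-\varepsilon$''. Given $\mathcal K$ and $\varepsilon$ in binary, the consistency of $\mathcal K^\varepsilon$ is decidable in \NP.
\end{corollary}
\begin{proof}
The ontology $\mathcal K^\varepsilon$ has polynomial size and no sharp intervals.
\end{proof}

\section{Conclusions}

Statistical \EL{} reaches its full complexity with three conditionals, one role name, one concept name and one number. Removing a conditional or either symbol makes consistency polynomial. When the number of conditionals is unrestricted, \ExpTime-hardness arises from an upper bound that excludes $1$ together with a non-strict lower bound strictly between $0$ and $1$. Without this combination the problem is in \NP.

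Two questions remain. The ladders have unbounded role depth, and we do not know the complexity when both the depth and the total number of axioms are bounded. Also, the lower bound in Theorem~\ref{t:tuples} uses GCIs, and it would be interesting to determine exactly which tuples of intervals stay hard without them.

\end{document}
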